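\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SI}{\mathbb{I}}
\newcommand{\SU}{\mathbb{U}}
\newcommand{\SX}{\mathbb{X}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\Ps}{{\varPi^\star}}
\newcommand{\Px}{{\varPi^\star_{\SX}}}
\newcommand{\Xf}{\SX_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\tVf}{\tilde V_{\mathrm f}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\Jces}{J^{\mathrm{ces}}}
\newcommand{\Jcl}{J^{\mathrm{cl}}_\infty}
\newcommand{\Vuc}{V^{\mathrm{uc}}_\infty}
\newcommand{\dx}[1]{\|#1\|_{\Px}}
\newcommand{\dxu}[1]{\|(#1)\|_{\Ps}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
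\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of stability and non-averaged performance of
economic MPC with terminal conditions for optimal periodic operation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For systems that are strictly dissipative with respect to a periodic
orbit, Mair, Schwenkel, M\"uller and Allg\"ower showed that economic
model predictive control with suitable terminal conditions stabilizes
the orbit, under continuity and compactness assumptions. If the orbit is
minimal and nearby states are feasible, they also showed that the
closed-loop Ces\`aro cost is optimal up to an error that vanishes as the
horizon grows. We prove both theorems, with the same assumptions, from
two short lemmas. The key is an exact formula for the Ces\`aro cost of
every admissible input, obtained by telescoping. It removes the need for
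turnpike estimates and for an analysis of near-optimal trajectories.
\end{abstract}

\section{Introduction}

Strict dissipativity is the standard tool for analyzing economic model
predictive control (EMPC). When a steady state is optimal and terminal
conditions are used, the theory provides asymptotic stability, optimal
averaged performance \cite{Amrit2011,Angeli2012} and non-averaged bounds,
which also account for transients \cite{Gruene2015}. For optimal periodic
orbits, there are multi-step and discounted schemes without terminal
conditions \cite{Mueller2016,Schwenkel2024,Schwenkel2024a} as well as
schemes with terminal conditions \cite{Zanon2017,Dong2018}. In the latter
setting, Mair, Schwenkel, M\"uller and Allg\"ower \cite{Mair2026} proved a
stability theorem that allows non-minimal orbits and, for minimal orbits,
a non-averaged bound in terms of the Ces\`aro cost of \cite{Mair2025}.
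Their proof of this bound needs eight lemmas beyond the stability
analysis \cite[Lemmas 14--18, 22--24]{Mair2026}. It also imports a weak
turnpike property \cite[Lemma 23]{Schwenkel2024} and an estimate for
averages along turnpike trajectories \cite[Lemma 4]{Schwenkel2024a},
which in turn relies on \cite[Lemma 15]{Mueller2016}.

In this note we give a short, self-contained proof of the performance
bound \cite[Theorem 20]{Mair2026} under its original assumptions. The
stability result \cite[Theorem 11]{Mair2026} is obtained on the way. We
show that, under strict dissipativity with respect to a minimal orbit,
the Ces\`aro cost of \emph{every} admissible input is the ordinary sum of
its rotated stage costs plus a term that depends only on the initial
state. After this step, only sums of non-negative terms have to be
compared. We need no turnpike property, no a priori bounds or dynamic
programming for Ces\`aro costs, and no choice of near-optimal inputs.

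Several ingredients are known. Rotated costs and the shifted candidate
input are used as in \cite{Amrit2011}. The idea of looking at minimizers
of the rotated terminal cost is from \cite[Proposition 12]{Mair2026}.
Switching to a finite-horizon optimal input close to the orbit is the
usual candidate construction, see \cite[Chapter 5]{GruenePannek2017} and
\cite{Gruene2015,Mair2026}. The closest precursor of our formula is the
corresponding relation between optimal value functions in
\cite[Lemma 21 and proof of Theorem 23]{Mair2025}, derived there from
turnpike estimates under controllability and reachability assumptions. We
instead subtract a function of the form $h\circ f-h$, whose time average
vanishes. Such functions, called coboundaries, are a standard device in
ergodic optimization \cite{Jenkinson2019}.

\emph{Outline:} Section~\ref{sec:scheme} recalls the scheme.
Sections~\ref{sec:stability} and~\ref{sec:performance} treat stability
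and performance, with one lemma each. Section~\ref{sec:nonminimal} records
a by-product for non-minimal orbits, and Section~\ref{sec:conclusion}
concludes.

\emph{Notation:} We write $\N=\{1,2,\dots\}$ and
$\SI_{[a,b]}=[a,b]\cap\mathbb Z$. Norms are Euclidean. A continuous
function from $[0,\infty)$ to itself belongs to $\CK_\infty$ if it is
zero at zero, strictly increasing and unbounded. It belongs to $\CL$ if
it is non-increasing with limit zero.

\section{EMPC scheme with terminal conditions}\label{sec:scheme}

We study the system
\begin{equation*}
  x_{k+1}=f(x_k,u_k),\quad x_k\in\SX\subset\R^n,\quad
  u_k\in\SU\subset\R^m .
\end{equation*}
For $N\in\N\cup\{\infty\}$, let $\SU^N(x)$ be the set of admissible input
sequences of length $N$, i.e., those that take values in $\SU$ and keep
the trajectory from $x_0=x$ in $\SX$. Whenever $x$ and $u\in\SU^N(x)$ are
given, $(x_k,u_k)$ denotes the resulting state and input at time $k$.

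Given a stage cost $\ell:\SX\times\SU\to\R$, a terminal set
$\Xf\subseteq\SX$ and a terminal cost $\Vf:\Xf\to\R$, the problem with
horizon $N\in\N$ is
\begin{equation}\label{eq:ocp}
  V_N(x):=\min_{\substack{u\in\SU^N(x)\\ x_N\in\Xf}}
  \ \sum_{k=0}^{N-1}\ell(x_k,u_k)+\Vf(x_N).
\end{equation}
Let $\SX_N$ be the set of states for which it is feasible. Under the
assumptions below, \eqref{eq:ocp} minimizes a continuous function over a
compact set, so the minimum exists for $x\in\SX_N$. The EMPC feedback
$\mu_N(x)$ is the first entry of an arbitrary minimizer. As the argument
of a cost functional, $\mu_N$ stands for the closed-loop input sequence.

\section{Stability guarantees}\label{sec:stability}

This section establishes one chain of inequalities, which gives stability
directly and is used again for performance.

\subsection{Assumptions}

All definitions and assumptions are those of \cite{Mair2026}.

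\begin{assumption}[Continuity and compactness]\label{ass:cont}
The sets $\SX$ and $\SU$ are compact, and $f$, $\ell$ and $\Vf$ are
continuous.
\end{assumption}

\begin{definition}[Periodic orbit]
A $p$-periodic orbit $\varPi$ consists of pairs
$\varPi(i)=(\varPi_\SX(i),\varPi_\SU(i))\in\SX\times\SU$, indexed modulo
$p$, with $f(\varPi(i))=\varPi_\SX(i+1)$. It is \emph{minimal} if its $p$
states are distinct, and \emph{optimal} if no periodic orbit has a
smaller mean stage cost. We set
$\|(x,u)\|_\varPi:=\min_i\|(x,u)-\varPi(i)\|$ and
$\|x\|_{\varPi_\SX}:=\min_i\|x-\varPi_\SX(i)\|\le\|(x,u)\|_\varPi$.
\end{definition}

Fix an optimal orbit $\Ps$ with period $p^\star$ and mean stage cost
$\ell_\Ps$. Let $\Px(i_x)$ be an orbit state closest to $x$.

\begin{assumption}[Strict dissipativity]\label{ass:diss}
There are a continuous $\lambda:\SX\to\R$ and $\alpha\in\CK_\infty$ such
that, for all $x\in\SX$ and $u\in\SU^1(x)$,
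\begin{align*}
  \tilde\ell(x,u)&:=\ell(x,u)-\ell_\Ps+\lambda(x)-\lambda(f(x,u))\\
  &\phantom{:}\ge\alpha(\dxu{x,u}).
\end{align*}
\end{assumption}

\begin{assumption}[Terminal conditions]\label{ass:term}
The set $\Xf$ is compact and contains the states of $\Ps$. Each $x\in\Xf$
admits an input $\uf(x)\in\SU^1(x)$ with $f(x,\uf(x))\in\Xf$ and
\[
  \Vf(x)\ge\ell(x,\uf(x))-\ell_\Ps+\Vf(f(x,\uf(x))).
\]
\end{assumption}

\begin{assumption}[Bound on $V_N$]\label{ass:bound}
There is $\gamma_V\in\CK_\infty$ with
$|V_N(x)-V_N(\Px(i_x))|\le\gamma_V(\dx{x})$ for all $N\in\N$ and
$x\in\SX_N$.
\end{assumption}

The next assumption is needed only for non-minimal orbits.

\begin{assumption}[Terminal cost on the orbit]\label{ass:orbit}
For all $i$,
\[
  \Vf(\Px(i))=\ell(\Ps(i))-\ell_\Ps+\Vf(\Px(i+1)).
\]
\end{assumption}

\subsection{Rotated value function}

Let $\lambda_\Ps$ and $V_\Ps$ be the means of $\lambda$ and $\Vf$ over one
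period of $\Ps$. Adding constants to $\ell$, $\lambda$ and $\Vf$ affects
neither the assumptions nor the minimizers of \eqref{eq:ocp}. We therefore
normalize
\begin{equation}\label{eq:normal}
  \ell_\Ps=\lambda_\Ps=V_\Ps=0 .
\end{equation}
Along any admissible trajectory, telescoping gives
\begin{equation}\label{eq:tele}
  \sum_{j=0}^{k-1}\ell(x_j,u_j)+\lambda(x_0)
  =\sum_{j=0}^{k-1}\tilde\ell(x_j,u_j)+\lambda(x_k).
\end{equation}
In particular, the non-negative numbers $\tilde\ell(\Ps(i))$ sum to zero
over a period, so $\tilde\ell$ vanishes on $\Ps$. With
$\tVf:=\Vf+\lambda$ and $\tilde V_N:=V_N+\lambda$, it also follows that
\begin{equation}\label{eq:rotocp}
  \tilde V_N(x)=\min_{\substack{u\in\SU^N(x)\\ x_N\in\Xf}}
  \ \sum_{k=0}^{N-1}\tilde\ell(x_k,u_k)+\tVf(x_N),
\end{equation}
with the same minimizers as \eqref{eq:ocp}. The inequality in
Assumption~\ref{ass:term} becomes
\begin{equation}\label{eq:rotterm}
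  \tVf(x)\ge\tilde\ell(x,\uf(x))+\tVf(f(x,\uf(x))).
\end{equation}
Finally, for $u\in\SU^\infty(x)$ we define
\[
  \tilde J_\infty(x,u):=\sum_{k=0}^{\infty}\tilde\ell(x_k,u_k)
  \in[0,\infty].
\]

\begin{lemma}[Rotated value function]\label{lem:rot}
Let Assumptions~\ref{ass:cont} and \ref{ass:diss}--\ref{ass:bound} and
\eqref{eq:normal} hold. Suppose that $\Ps$ is minimal or that
Assumption~\ref{ass:orbit} holds. Then $\tVf$ vanishes on the orbit,
$\SX_N$ is positively invariant under $\mu_N$, and there is
$\gamma\in\CK_\infty$ such that, for all $N\in\N$ and $x\in\SX_N$,
\begin{equation}\label{eq:chain}
  \tilde J_\infty(x,\mu_N)\le\tilde V_N(x)\le\gamma(\dx{x}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Terminal cost:} Let $z$ be any minimizer of $\tVf$ on the compact
set $\Xf$. By \eqref{eq:rotterm}, $f(z,\uf(z))$ is also a minimizer and
$\tilde\ell(z,\uf(z))=0$, so $(z,\uf(z))$ lies on $\Ps$. Hence some orbit
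state is a minimizer. If $z=\Px(i)$ is one, then so is $\Px(i+1)$. Indeed,
minimality of $\Ps$ forces $(z,\uf(z))=\Ps(i)$, while
Assumption~\ref{ass:orbit} says that $\tVf(\Px(i+1))=\tVf(\Px(i))$. Thus
all orbit states are minimizers. Since $\tVf$ has mean zero over them, it
vanishes there and is non-negative on $\Xf$.

\emph{Upper bound:} By \eqref{eq:rotocp}, we now have $\tilde V_N\ge0$,
and following the orbit shows that $\tilde V_N(\Px(i))=0$. Let
$\gamma_\lambda\in\CK_\infty$ be a modulus of continuity of $\lambda$ on
the compact set $\SX$, and put $\gamma:=\gamma_V+\gamma_\lambda$. Then
$\tilde V_N(x)=\tilde V_N(x)-\tilde V_N(\Px(i_x))\le\gamma(\dx{x})$.

\emph{Closed loop:} Take the optimal input at $x$, delete its first entry
and append $\uf(x_N)$. The result is feasible at $x^+:=f(x,\mu_N(x))$, so
$x^+\in\SX_N$, and \eqref{eq:rotterm} gives
\[
  \tilde\ell(x,\mu_N(x))\le\tilde V_N(x)-\tilde V_N(x^+).
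\]
Sum this along the closed loop and use $\tilde V_N\ge0$.
\end{proof}

\subsection{Asymptotic stability}

\begin{theorem}[{Stability, \cite[Theorem 11]{Mair2026}}]\label{thm:stab}
Let Assumptions~\ref{ass:cont} and \ref{ass:diss}--\ref{ass:orbit} hold
and let $N\in\N$. Then $\Ps$ is asymptotically stable under $\mu_N$ with
region of attraction $\SX_N$. That is, $\SX_N$ is positively invariant,
every closed-loop trajectory in $\SX_N$ satisfies $\dxu{x_k,u_k}\to0$, and
for each $\varepsilon>0$ there is $\rho>0$ such that $\dx{x_0}<\rho$
implies $\dxu{x_k,u_k}<\varepsilon$ for all $k\ge0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rot} and Assumption~\ref{ass:diss},
\[
  \sum_{k=0}^\infty\alpha(\dxu{x_k,u_k})\le\gamma(\dx{x_0}).
\]
So the summands tend to zero, and we can take
$\rho:=\gamma^{-1}(\alpha(\varepsilon))$.
\end{proof}

\section{Performance guarantees}\label{sec:performance}

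Even for $\ell_\Ps=0$, the partial sums of the stage cost may oscillate
along $\Ps$. As in \cite{Mair2025,Mair2026}, performance is therefore
measured by their arithmetic means
\[
  \Jces_K(x,u):=\frac1K\sum_{k=1}^{K}\sum_{j=0}^{k-1}\ell(x_j,u_j)
\]
and by $\Jces_\infty(x,u):=\limsup_{K\to\infty}\Jces_K(x,u)$. The
closed-loop cost is $\Jcl(x,\mu_N):=\Jces_\infty(x,\mu_N)$. It is compared
with the best cost achievable without terminal conditions,
\[
  \Vuc(x):=\inf_{u\in\SU^\infty(x)}\Jces_\infty(x,u).
\]

\subsection{A formula for the Ces\`aro cost}

We use the elementary fact that if a real sequence has a limit in
$\R\cup\{\infty\}$, then its arithmetic means have the same limit.

\begin{lemma}[Ces\`aro cost as an ordinary sum]\label{lem:ces}
Let Assumptions~\ref{ass:cont} and~\ref{ass:diss} hold with
$\ell_\Ps=\lambda_\Ps=0$, and let $\Ps$ be minimal. Then, for all
$x\in\SX$ and $u\in\SU^\infty(x)$,
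\begin{equation}\label{eq:formula}
  \Jces_\infty(x,u)+\lambda(x)=\tilde J_\infty(x,u).
\end{equation}
\end{lemma}

\begin{proof}
Averaging \eqref{eq:tele} over $k\in\SI_{[1,K]}$ gives
\begin{multline}\label{eq:avg}
  \Jces_K(x,u)+\lambda(x)\\
  =\frac1K\sum_{k=1}^{K}\sum_{j=0}^{k-1}\tilde\ell(x_j,u_j)
  +\frac1K\sum_{k=1}^K\lambda(x_k).
\end{multline}
The first term on the right tends to $\tilde J_\infty(x,u)$ and the second
is bounded. This settles the case $\tilde J_\infty(x,u)=\infty$. Otherwise
$\tilde\ell(x_k,u_k)\to0$, hence $\dxu{x_k,u_k}\to0$, and we must show
that the second term tends to zero.

Put $s_i:=\sum_{j=0}^{i-1}\lambda(\Px(j))$, so that $s_0=s_{p^\star}=0$.
Since the orbit states are distinct, there is a continuous $h:\R^n\to\R$,
e.g., an interpolating polynomial, with
\begin{equation}\label{eq:h}
  h(\Px(i))=s_i\quad\text{for all }i\in\SI_{[0,p^\star]} .
\end{equation}
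The continuous function $g(y,v):=\lambda(y)+h(y)-h(f(y,v))$ then vanishes
on $\Ps$, so $g(x_k,u_k)\to0$. As $h$ is bounded on $\SX$,
\[
  \frac1K\sum_{k=1}^K\lambda(x_k)
  =\frac1K\sum_{k=1}^K g(x_k,u_k)+\frac{h(x_{K+1})-h(x_1)}{K}
\]
tends to zero.
\end{proof}

\subsection{Non-averaged performance bound}

The remaining assumption of \cite{Mair2026} is the following.

\begin{assumption}[Feasibility near the orbit]\label{ass:feas}
For some $\eta>0$ and $N_\eta\in\N$, every $x\in\SX$ with $\dx{x}\le\eta$
belongs to $\SX_{N_\eta}$.
\end{assumption}

Appending $\uf$ shows that $\SX_N\subseteq\SX_{N+1}$, so these states are
feasible for all longer horizons as well.

\begin{theorem}[{Performance, \cite[Theorem 20]{Mair2026}}]\label{thm:perf}
Let Assumptions~\ref{ass:cont}, \ref{ass:diss}--\ref{ass:bound}
and~\ref{ass:feas} hold, let $\Ps$ be minimal and let $\ell_\Ps=0$. Then
there is $\delta\in\CL$ such that, for all $N\in\N$ and $x\in\SX_N$,
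\begin{equation}\label{eq:perf}
  \Jcl(x,\mu_N)\le V_N(x)-V_\Ps\le\Vuc(x)+\delta(N).
\end{equation}
\end{theorem}

\begin{proof}
Adding constants to $\lambda$ and $\Vf$ does not change \eqref{eq:perf},
so we may assume \eqref{eq:normal}. Add $\lambda(x)$ to \eqref{eq:perf}
and apply Lemma~\ref{lem:ces}. The first inequality becomes the first
inequality of \eqref{eq:chain}. The second becomes
\begin{equation}\label{eq:goal}
  \tilde V_N(x)\le\tilde J_\infty(x,u)+\delta(N)
  \quad\text{for all }u\in\SU^\infty(x).
\end{equation}

To prove this, let $M:=\max_{y\in\SX}\gamma(\dx{y})$, so that
$\tilde V_N(x)\le M$ by \eqref{eq:chain}. For $N>N_\eta$, put
\[
  r_N:=\alpha^{-1}\Big(\frac{M}{N-N_\eta}\Big).
\]
These numbers decrease to zero, so $r_N\le\eta$ from some $N_0>N_\eta$ on.
Let $N\ge N_0$ and $u\in\SU^\infty(x)$. If $\dx{x_k}>r_N$ for all
$k\le N-N_\eta$, then Assumption~\ref{ass:diss} gives
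\[
  \tilde J_\infty(x,u)\ge(N-N_\eta)\,\alpha(r_N)=M\ge\tilde V_N(x).
\]
Otherwise $\dx{x_k}\le r_N$ for some $k\le N-N_\eta$, and
$x_k\in\SX_{N-k}$ by Assumption~\ref{ass:feas}. Follow $u$ for $k$ steps
and then an optimal input of length $N-k$. By \eqref{eq:rotocp} and
\eqref{eq:chain},
\[
  \tilde V_N(x)\le\tilde J_\infty(x,u)+\tilde V_{N-k}(x_k)
  \le\tilde J_\infty(x,u)+\gamma(r_N).
\]
Thus \eqref{eq:goal} holds with $\delta(N):=\gamma(r_N)$ for $N\ge N_0$.
For $N<N_0$, it holds trivially with $\delta(N):=M+\gamma(\eta)$. Linear
interpolation of these values gives $\delta\in\CL$.
\end{proof}

Note that the error term $\delta(N)=\gamma(r_N)$ is explicit, and that the
proof does not use Theorem~\ref{thm:stab}.

\section{Performance for non-minimal orbits}\label{sec:nonminimal}

The proofs of both theorems are now complete. Under
Assumption~\ref{ass:orbit}, they use minimality only to solve
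\eqref{eq:h}. This tells us exactly when minimality can be dropped.

\begin{proposition}[Loops with equal means]\label{prop:loops}
Let Assumptions~\ref{ass:cont}, \ref{ass:diss}--\ref{ass:orbit}
and~\ref{ass:feas} hold and let $\ell_\Ps=0$. Then the conclusion of
Theorem~\ref{thm:perf} holds if and only if
\begin{equation}\label{eq:loops}
  \frac1{j-i}\sum_{k=i}^{j-1}\Vf(\Px(k))=V_\Ps
\end{equation}
whenever $0\le i<j<p^\star$ and $\Px(i)=\Px(j)$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:normal}. By Lemma~\ref{lem:rot}, $\Vf=-\lambda$ on the
orbit, so \eqref{eq:loops} means $s_i=s_j$. If this holds at every
repeated state, then \eqref{eq:h} is solvable, and the proofs of
Lemma~\ref{lem:ces} and Theorem~\ref{thm:perf} apply unchanged.

Conversely, suppose that $x=\Px(i)=\Px(j)$ and $s_i\ne s_j$. The orbit
splits at $i$ and $j$ into two loops through $x$, along which $\lambda$
sums to $\pm(s_j-s_i)$. On one of them $\lambda$ has a mean $-c<0$, and
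$\tilde\ell$ vanishes there. Repeating this loop forever gives
$\Vuc(x)+\lambda(x)\le-c$ by \eqref{eq:avg}. Since
$V_N(x)+\lambda(x)\ge0$, we obtain $V_N(x)\ge\Vuc(x)+c$ for all $N$. Hence
no $\delta\in\CL$ satisfies \eqref{eq:perf}.
\end{proof}

\begin{example}
The non-minimal orbit in \cite[Example 1]{Mair2026} runs through the
states $-1,0,1,0$, with $\Vf(\pm1)=\frac12$ and $\Vf(0)=-\frac12$. The
terminal cost has mean zero on both of its loops, so this orbit satisfies
\eqref{eq:loops}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We derived the stability and performance theorems of \cite{Mair2026},
under their original assumptions, from the inequalities \eqref{eq:chain}
and the formula \eqref{eq:formula}. The formula reduces the Ces\`aro bound
to a comparison of non-negative sums. Its proof also identifies the
condition \eqref{eq:loops} that replaces minimality when
Assumption~\ref{ass:orbit} holds.

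\end{document}
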